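\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\sg}{\tilde\nabla f}
\newcommand{\amin}{\alpha_{\min}}
\newcommand{\xav}{x_t^{\mathrm{av}}}
\newcommand{\bxav}{\bar x_t^{\mathrm{av}}}
\DeclareMathOperator{\dist}{dist}

\title{A Short Convergence Proof for the Huber Penalty Method\\
for Problems with Linear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the random incremental Huber penalty method for convex problems with
many linear inequality constraints. Nedi\'c and Tatarenko showed that its iterates
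converge to a solution almost surely and in expectation. They also obtained the
rates $O(\ln^{1/2+\epsilon}t/\sqrt t)$ and $O(\ln^{\epsilon}t/t)$ for weighted
averages in the convex and strongly convex cases. We derive all three results from
one inequality for one fixed convex merit function. The rates follow by
telescoping its expectation, and the convergence of the iterates follows by reading
it again along a single sample path. The proof uses no martingale convergence
theorem, no Hoffman bound, and no projection on the feasible set. It also gives
convergence in mean square, and rates for the expected absolute error.
\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:problem}
\min f(x)\quad\text{s.t.}\quad x\in X=\bigcap_{i=1}^m X_i,\qquad
X_i=\{x\in\R^n\mid \la a_i,x\ra\le b_i\},
\end{equation}
where $f:\R^n\to\R$ is convex and $m$ is so large that an iteration can afford to
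inspect only one constraint.

One approach is to take a feasibility step for a randomly sampled
constraint~\cite{Nedic2011,CN}. Another is to move the constraints into the
objective and to sample the resulting sum. This has been done with distance and
hinge penalties~\cite{Bertsekas2011,RPR}, quadratic penalties~\cite{Fercoq},
Huber and softplus penalties~\cite{TN,LGA}, and relaxed barriers~\cite{DCE}. A
distance penalty is exact when its weight exceeds a threshold, but the threshold is
rarely known. Nedi\'c and Tatarenko~\cite{NTcdc,NT} avoid estimating it by letting
the weight of a Huber penalty grow while its smoothing parameter vanishes. The main
result of~\cite{NT}, stated there as Propositions 3--5, has three parts:
convergence of the iterates, a rate for convex $f$, and a rate for strongly
convex~$f$.

The difficulty is that the iterates $x_k$ may be infeasible, so that the gap
$f(x_k)-f^*$ has no sign. In~\cite{NT}, this is handled by comparing $x_k$ with its
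projection on $X$ through Hoffman's bound~\cite{Hoffman}. The Robbins--Siegmund
theorem~\cite{RS} is then applied twice, once for feasibility and once for
optimality. Each rate also takes two recursions, one for each side of the estimate.
The general theory of stochastic quasi-Fej\'er sequences~\cite{CP} likewise rests
on the Robbins--Siegmund theorem. The later analyses in~\cite{CN,DCE,RPR} concern
different methods, and we know of no other proof of the result in~\cite{NT}.

We prove all three parts (Propositions~\ref{prop:conv}--\ref{prop:strong} below)
from two observations. First, although the weight used by the method varies,
progress can be measured with a \emph{fixed} weight. This gives a convex function
$\Phi$ that dominates both $|f-f^*|$ and the constraint violation, so one recursion
covers optimality, feasibility, and both sides of each rate. Second, the sampled
penalty has a favorable sign for \emph{every} sampled constraint, up to a summable
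error. Hence, on each sample path, the squared distance to any solution can grow
only by the stepsize times $2\Phi(x_k)$, plus such an error. These increments have
a finite expected sum, and the rest of the argument is deterministic. The only
result that we import, beyond basic facts on convex functions and integration, is
the existence of Lagrange multipliers for linear constraints.

The individual ingredients are known, and the contribution is their combination.
Exact penalization is classical (see~\cite{Burke}). Li, Grigas, and
Atamt\"urk~\cite[Lemma~2.3]{LGA} use multipliers in place of Hoffman's constant for
problem~\eqref{eq:problem}, and doubling the multiplier bound is a standard
device~\cite[Theorem~3.60]{Beck}. Our Lemma~\ref{lem:path} is the usual subgradient
estimate, and it agrees with~\cite[Lemma~5]{NT} up to the form of the error term.
The level-set case distinction in Lemma~\ref{lem:bounded} is used for another
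method by Chakraborty and Nedi\'c~\cite[Lemma~D.1]{CN}. The deterministic step in
Proposition~\ref{prop:conv} is the quasi-Fej\'er argument (see, e.g.,~\cite{AIS}),
and the weighted telescoping in Proposition~\ref{prop:strong} comes
from~\cite{LSB,NL}.

Section~\ref{sec:form} recalls the penalty, and Section~\ref{sec:merit} constructs
$\Phi$. Section~\ref{sec:algo} states the method and proves its convergence and its
rates. Section~\ref{sec:concl} concludes.

\section{Problem Formulation and the Huber Penalty}\label{sec:form}

Throughout, the vectors $a_i$ are nonzero, $X$ is nonempty, and
$\amin=\min_i\|a_i\|$. We write $f^*$ and $X^*$ for the optimal value and the
solution set of~\eqref{eq:problem}, and $u_+=\max\{u,0\}$. The function $f$ is
convex and finite on $\R^n$, hence continuous, and $\sg(x)$ denotes a subgradient
at $x$. We let $\mu\ge0$ be any scalar such that
\begin{equation}\label{eq:convex}
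\la \sg(x),x-y\ra\ge f(x)-f(y)+\frac{\mu}{2}\|x-y\|^2
\end{equation}
for all $x,y$ and all subgradients. The choice $\mu=0$ is always allowed, and
$\mu>0$ means that $f$ is strongly convex.

For $\delta>0$, the Huber penalty of the $i$-th constraint is
\[
h_{\delta,i}(x)=\frac{p_\delta(\la a_i,x\ra-b_i)}{\|a_i\|},\qquad
p_\delta(u)=\begin{cases}
u & \text{if } u>\delta,\\
(u+\delta)^2/(4\delta) & \text{if } |u|\le\delta,\\
0 & \text{if } u<-\delta.
\end{cases}
\]
It is a differentiable approximation of
$\dist(x,X_i)=(\la a_i,x\ra-b_i)_+/\|a_i\|$. We need two facts about it.

\begin{lem}\label{lem:huber}
For all $i$, $\delta>0$, $x\in\R^n$, and $y\in X$,
\[
\|\nabla h_{\delta,i}(x)\|\le1,\qquad
\la\nabla h_{\delta,i}(x),x-y\ra\ge\dist(x,X_i)-\frac{\delta}{8\amin}.
\]
\end{lem}

\begin{proof}
Let $u=\la a_i,x\ra-b_i$. The gradient is $p'_\delta(u)\,a_i/\|a_i\|$, and
$0\le p'_\delta(u)\le1$. Since $\la a_i,x-y\ra\ge u$, the inner product is at least
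$u\,p'_\delta(u)/\|a_i\|$. Finally, $u_+-u\,p'_\delta(u)$ is zero for $|u|>\delta$,
and it equals $|u|(\delta-|u|)/(2\delta)\le\delta/8$ otherwise.
\end{proof}

\section{A Fixed Merit Function}\label{sec:merit}

We use the multiplier theorem for linear
constraints~\cite[Corollary~28.2.2]{Rockafellar}: if $f:\R^n\to\R$ is convex and
the optimal value of~\eqref{eq:problem} is finite, then there are
$\nu_1,\dots,\nu_m\ge0$ such that
\begin{equation}\label{eq:mult}
f(x)+\sum_{i=1}^m\nu_i(\la a_i,x\ra-b_i)\ge f^*\qquad\text{for all }x\in\R^n.
\end{equation}
No Slater point is required. Whenever $X^*\ne\emptyset$, we fix such multipliers
and a scalar $\lambda>2m\max_i\nu_i\|a_i\|$, and we define
\[
P(x)=\frac1m\sum_{i=1}^m\dist(x,X_i),\qquad \Phi(x)=f(x)-f^*+\lambda P(x).
\]
The function $\Phi$ is convex and continuous. The scalar $\lambda$ appears only in
the analysis.

\begin{lem}\label{lem:merit}
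For all $x\in\R^n$, we have $\Phi(x)\ge|f(x)-f^*|$ and
$\Phi(x)\ge\frac\lambda2P(x)$. In particular, $\Phi(x)=0$ implies $x\in X^*$.
\end{lem}

\begin{proof}
By~\eqref{eq:mult},
$f^*-f(x)\le\sum_i\nu_i\|a_i\|\dist(x,X_i)\le\frac\lambda2P(x)$. Therefore
$\Phi(x)\ge\frac\lambda2P(x)\ge f^*-f(x)$. Also $\Phi(x)\ge f(x)-f^*$, because
$P(x)\ge0$.
\end{proof}

\section{Analysis of the Random Incremental Penalty Algorithm}\label{sec:algo}

Given deterministic parameters $s_k>0$, $\gamma_k\ge0$, and $\delta_k>0$, the
method of~\cite{NT} is
\begin{equation}\label{eq:method}
x_{k+1}=x_k-s_k\bigl[\sg(x_k)+\gamma_k\nabla h_{\delta_k,i_k}(x_k)\bigr],
\qquad k\ge1.
\end{equation}
The index $i_k$ is uniform on $\{1,\dots,m\}$ and independent of $x_k$, the
subgradients are selected measurably, and $\E\|x_1\|^2<\infty$.

\subsection{Preliminary results}

Everything rests on the following inequality.

\begin{lem}\label{lem:path}
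On every sample path, for all $z\in X^*$ and $k\ge1$,
\begin{equation}\label{eq:path}
\|x_{k+1}-z\|^2\le(1-\mu s_k)\|x_k-z\|^2
-2s_k\bigl(f(x_k)-f^*+\gamma_k\dist(x_k,X_{i_k})\bigr)+e_k,
\end{equation}
where
$e_k=2s_k^2\bigl(\|\sg(x_k)\|^2+\gamma_k^2\bigr)+s_k\gamma_k\delta_k/(4\amin)$.
\end{lem}

\begin{proof}
Let $w_k$ be the bracket in~\eqref{eq:method}, so that
\[
\|x_{k+1}-z\|^2=\|x_k-z\|^2-2s_k\la w_k,x_k-z\ra+s_k^2\|w_k\|^2.
\]
Bound the inner product from below by~\eqref{eq:convex} and Lemma~\ref{lem:huber},
both with $y=z$, and use $\|w_k\|^2\le2\|\sg(x_k)\|^2+2\gamma_k^2$.
\end{proof}

Taking expectations brings in the merit function.

\begin{lem}\label{lem:mean}
Let $x^*\in X^*$, and suppose that each $\sg(x_k)$ is square integrable. Then, with
$r_k=\E\|x_k-x^*\|^2$, we have for all $k\ge1$,
\begin{equation}\label{eq:mean}
2s_k\,\E\Phi(x_k)\le(1-\mu s_k)r_k-r_{k+1}+\beta_k,
\end{equation}
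where $\beta_k=\E e_k+2s_k(\lambda-\gamma_k)_+\E P(x_k)$. All the terms are finite.
\end{lem}

\begin{proof}
By~\eqref{eq:method} and induction, each $x_k$ is square integrable. Since
$\dist(x_k,X_i)\le\|x_k-x^*\|$ and
$|f(x_k)-f^*|\le\Phi(x_k)\le(\|\sg(x_k)\|+\lambda)\|x_k-x^*\|$, all the terms are
integrable. By independence, $\E\dist(x_k,X_{i_k})=\E P(x_k)$. Take expectations
in~\eqref{eq:path} with $z=x^*$, and use
$f-f^*+\gamma_kP\ge\Phi-(\lambda-\gamma_k)_+P$.
\end{proof}

The next three assumptions are those of~\cite{NT}.

\begin{assum}\label{as:level}
Every lower level set of $f$ is bounded.
\end{assum}

\begin{assum}\label{as:growth}
For some $M_1,M_2>0$, every subgradient at every $x\in\R^n$ satisfies
$\|\sg(x)\|\le M_1\|x\|+M_2$.
\end{assum}

\begin{assum}\label{as:par}
The parameters satisfy $\gamma_k\to\infty$, $\sum_ks_k=\infty$,
$\sum_ks_k\gamma_k\delta_k<\infty$, and $\sum_ks_k^2\gamma_k^2<\infty$.
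\end{assum}

Under Assumption~\ref{as:par}, we have $\gamma_k\ge1$ for large $k$, so the sequence
\[
\eta_k=s_k^2(1+\gamma_k^2)+s_k\gamma_k\delta_k
\]
is summable. Assumptions~\ref{as:level} and~\ref{as:growth} enter the proofs of the
propositions only through the next lemma.

\begin{lem}\label{lem:bounded}
Under Assumptions~\ref{as:level}--\ref{as:par}, the set $X^*$ is nonempty, and
there is a deterministic constant $C$ such that $\sup_k\|x_k\|\le C(1+\|x_1\|)$ on
every sample path. Consequently,
\begin{equation}\label{eq:G}
\sup_{k\ge1}\E\|\sg(x_k)\|^2<\infty.
\end{equation}
\end{lem}

\begin{proof}
A solution $x^*$ exists because $X$ is closed and the level sets of $f$ are
compact. Let $v_k=1+\|x_k-x^*\|^2$. By Assumption~\ref{as:growth},
$e_k\le C_1\eta_kv_k$ for a deterministic constant $C_1$.

If $f(x_k)\ge f^*$, then~\eqref{eq:path} gives $v_{k+1}\le(1+C_1\eta_k)v_k$. If
$f(x_k)<f^*$, then $x_k$ lies in a fixed bounded set. The step from $x_k$ has length
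at most $s_k(M_1\|x_k\|+M_2)+s_k\gamma_k$, and the sequences $\{s_k\}$ and
$\{s_k\gamma_k\}$ are bounded. So in this case $v_{k+1}\le C_2$ for a deterministic
constant $C_2$. By induction,
\[
v_k\le\max\{v_1,C_2\}\prod_{j<k}(1+C_1\eta_j).
\]
The products are bounded because $\sum_j\eta_j<\infty$, which proves the bound on
the iterates. Relation~\eqref{eq:G} follows from Assumption~\ref{as:growth} and
$\E\|x_1\|^2<\infty$.
\end{proof}

Now suppose only that $X^*\ne\emptyset$ and that~\eqref{eq:G} and
Assumption~\ref{as:par} hold. The factor $(\lambda-\gamma_k)_+$ vanishes for all
but finitely many $k$, so
\begin{equation}\label{eq:beta}
\E e_k\le\beta_k=O(\eta_k).
\end{equation}
Summing~\eqref{eq:mean} with $\mu=0$ therefore yields
\begin{equation}\label{eq:sum}
2\sum_{k=1}^\infty s_k\,\E\Phi(x_k)\le r_1+\sum_{k=1}^\infty\beta_k<\infty.
\end{equation}

\subsection{Almost Sure and Mean-Square Convergence}

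\begin{prop}\label{prop:conv}
Under Assumptions~\ref{as:level}--\ref{as:par}, there is a random point
$x_\infty\in X^*$ such that $x_k\to x_\infty$ almost surely and
$\E\|x_k-x_\infty\|^2\to0$. Moreover, $\sup_k\|x_k\|\le C(1+\|x_1\|)$ for a
deterministic constant~$C$.
\end{prop}

\begin{proof}
Lemma~\ref{lem:bounded} gives the last claim, and it makes~\eqref{eq:beta}
and~\eqref{eq:sum} available. Let $\xi_k=2s_k\Phi(x_k)+e_k\ge0$ and fix
$x^*\in X^*$. By those two relations and monotone convergence,
\[
W=\|x_1-x^*\|^2+\sum_{k=1}^\infty\xi_k
\]
has finite expectation, so it is finite almost surely. In~\eqref{eq:path}, take
$\mu=0$, drop the distance term, and use $f^*-f\le\Phi$. On every sample path, this
gives
\begin{equation}\label{eq:fejer}
\|x_{k+1}-z\|^2\le\|x_k-z\|^2+\xi_k\qquad\text{for all }z\in X^*\text{ and }k\ge1.
\end{equation}
In particular, $\|x_k-x^*\|^2\le W$ for all $k$.

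Fix a path with $W<\infty$. Then $\{x_k\}$ is bounded. Also
$\liminf_k\Phi(x_k)=0$, because $\sum_ks_k\Phi(x_k)<\infty$ and $\sum_ks_k=\infty$.
Hence a subsequence $\{x_{k_\ell}\}$ converges to a point $x_\infty$ with
$\Phi(x_\infty)=0$, and $x_\infty\in X^*$ by Lemma~\ref{lem:merit}.
Since~\eqref{eq:fejer} holds on this path for all $z\in X^*$, we may take
$z=x_\infty$ and obtain
\[
\sup_{t\ge k_\ell}\|x_t-x_\infty\|^2
\le\|x_{k_\ell}-x_\infty\|^2+\sum_{k\ge k_\ell}\xi_k\longrightarrow0
\qquad\text{as }\ell\to\infty.
\]
Thus $x_k\to x_\infty$ almost surely, and in particular $x_\infty$ is measurable.
Since $\|x_k-x_\infty\|^2\le4W$, dominated convergence gives
$\E\|x_k-x_\infty\|^2\to0$.
\end{proof}

\begin{rem}
Proposition~3 of~\cite{NT} states the boundedness as $\|x_k\|\le M$ for all $k$
almost surely. With a deterministic $M$, this can hold only if $x_1$ is almost
surely bounded, as the case $k=1$ shows. Proposition~\ref{prop:conv} provides such
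an $M$ for every such $x_1$, and a square-integrable random $M$ in general.
\end{rem}

\subsection{Rates of Convergence}

We bound $\E\Phi$ at weighted averages of the iterates. By Lemma~\ref{lem:merit},
this bounds $\E|f-f^*|$, and hence the quantity $|\E f-f^*|$ estimated
in~\cite{NT}. Up to the factor $2/\lambda$, it also bounds the expected constraint
violation $\E P$.

\subsubsection{The merely convex case}

Let $S_t=\sum_{k=1}^ts_k$ and $\xav=S_t^{-1}\sum_{k=1}^ts_kx_k$. Proposition~4
of~\cite{NT} assumes an almost sure bound on the subgradients at the iterates and
at their projections on $X$. The weaker condition~\eqref{eq:G} suffices.

\begin{prop}\label{prop:convex}
Suppose that $X^*\ne\emptyset$ and that~\eqref{eq:G} holds. Let $g>0$,
$c\in[1/2,1)$, $d>1/2$, and
\[
s_k=\Theta\Bigl(\frac1{k^c\ln^{(1+3g)/2}(k+1)}\Bigr),\qquad
\gamma_k=O(\ln^g(k+1)),\qquad\gamma_k\to\infty,\qquad\delta_k=O(k^{-d}).
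\]
Then, as $t\to\infty$,
\[
\E|f(\xav)-f^*|\le\E\Phi(\xav)=O\Bigl(\frac{\ln^{(1+3g)/2}t}{t^{1-c}}\Bigr).
\]
\end{prop}

\begin{proof}
The sequences $s_k^2\gamma_k^2=O\bigl(k^{-2c}\ln^{-(1+g)}(k+1)\bigr)$ and
$s_k\gamma_k\delta_k=O(k^{-c-d})$ are summable. For some $\kappa>0$ independent of
$t$, each of $s_1,\dots,s_t$ is at least $\kappa\,t^{-c}\ln^{-(1+3g)/2}(t+1)$, so
$S_t\ge\kappa\,t^{1-c}\ln^{-(1+3g)/2}(t+1)\to\infty$. Thus Assumption~\ref{as:par}
holds. By the convexity of $\Phi$ and~\eqref{eq:sum},
\[
\E\Phi(\xav)\le\frac1{S_t}\sum_{k=1}^ts_k\,\E\Phi(x_k)=O(1/S_t).\qedhere
\]
\end{proof}

The choice $c=1/2$ and $g=2\epsilon/3$ gives the rate
$O(\ln^{1/2+\epsilon}t/\sqrt t)$. By Lemma~\ref{lem:bounded}, the hypotheses
$X^*\ne\emptyset$ and~\eqref{eq:G} hold automatically for these parameters under
Assumptions~\ref{as:level} and~\ref{as:growth}.

\begin{rem}
In~\cite{NT}, all three parameters are written with $O(\cdot)$, and the proof takes
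them equal to the displayed expressions. Proposition~\ref{prop:convex} covers that
choice. A lower bound on $s_k$ cannot be omitted, since very small steps would keep
the iterates near $x_1$.
\end{rem}

\subsubsection{The strongly convex case}

For $s_k=2/(\mu k)$, the average with weights $s_k^{-1}$ is
\[
\bxav=\frac2{t(t+1)}\sum_{k=1}^tkx_k.
\]

\begin{prop}\label{prop:strong}
Suppose that~\eqref{eq:convex} holds with $\mu>0$ and that
Assumption~\ref{as:growth} holds. Let $s_k=2/(\mu k)$, $\gamma_k=\ln^gk$, and
$\delta_k=k^{-d}$, where $g>0$ and $d\ge1$. Then, as $t\to\infty$,
\[
\E|f(\bxav)-f^*|\le\E\Phi(\bxav)=O\Bigl(\frac{\ln^{2g}t}{t}\Bigr).
\]
\end{prop}

\begin{proof}
Here $k^2\eta_k=O(1+\ln^{2g}k)$, $\gamma_k\to\infty$, and $\sum_ks_k=\infty$, so
Assumption~\ref{as:par} holds. Strong convexity implies Assumption~\ref{as:level}.
By Lemma~\ref{lem:bounded}, we may therefore use~\eqref{eq:mean}
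and~\eqref{eq:beta}. Multiply~\eqref{eq:mean} by $k^2$. Since
$k^2(1-\mu s_k)=k(k-2)\le(k-1)^2$, we obtain for all $k\ge1$,
\[
\frac{4k}{\mu}\,\E\Phi(x_k)\le(k-1)^2r_k-k^2r_{k+1}+k^2\beta_k.
\]
Summing over $k=1,\dots,t$ and using the convexity of $\Phi$, we find
\[
\E\Phi(\bxav)\le\frac{\mu}{2t(t+1)}\sum_{k=1}^tk^2\beta_k
=O\Bigl(\frac{\ln^{2g}t}{t}\Bigr).\qedhere
\]
\end{proof}

This contains Proposition~5 of~\cite{NT}, where $d>1$. The choice $g=\epsilon/2$
gives the rate $O(\ln^\epsilon t/t)$.

\section{Conclusion}\label{sec:concl}

The convergence and both rates of the random incremental Huber penalty method
follow from inequality~\eqref{eq:path} and the merit function $\Phi$. The penalty
enters only through Lemma~\ref{lem:huber}, so the proof applies to any penalty with
the two properties stated there. As in~\cite{NT}, the constants in the rates
include the cost of an initial phase in which the penalty weight is too small. Here
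that cost is the second term of $\beta_k$, and it can be large when $\gamma_k$
grows slowly.

\end{document}
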